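\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\rv}{\text{\sc r}}
\newcommand{\opt}{\text{\sc opt}}
\newcommand{\alg}{\text{\sc alg}}

\begin{document}
\title{\bf Pricing in Social Networks with Nonlinear Negative Externalities:\\
A Dichotomy and a $\log\log n$ Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the iterative pricing problem of Cao, Chen, Hu and Wang, in which a seller posts a sequence of public prices to $n$ impatient consumers in an undirected weighted network. A consumer values the product at her intrinsic value plus $g(x)$, where $x$ is the weight of her links to neighbors who do not own it. For linear $g$, a 2-approximation of the maximum revenue is known. We ask how the approximability depends on $g$.

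For $g(x)=x^a$ with a fixed rational $0<a<1$, we prove that the best ratio achievable in polynomial time is
\[
\frac{\log\log n}{\log(1/(1-a))}\pm O(\log\log\log n)
\]
unless P\,=\,NP. The hardness holds for unweighted networks with zero intrinsic values. More generally, let $g$ be an increasing bijection of $[0,\infty)$ that satisfies $g(2x)=O(g(x))$ and can be efficiently compared with rationals. We define its \emph{ladder number} $\kappa_g(n)$ and give an $O(\kappa_g(n))$-approximation. Unless P\,=\,NP, a constant ratio is achievable if and only if $\kappa_g$ is bounded, and our ratio is optimal up to a constant factor whenever long ladders can be constructed efficiently. Thresholds of order $\log^*n$ and $\log n$ both occur. On unweighted networks the ratio is $O(\sqrt{\log n})$ for every such $g$, and this is tight for some concave $g$.
\end{abstract}

\section{Introduction}

Part of the appeal of a luxury or fashion product is that one's friends do not have it. Each sale therefore lowers what the buyer's friends are willing to pay. A seller who knows the social network can plan her discounts around this effect, for example by waiting until a whole circle of friends will buy on the same day. How well such a plan can be computed is a basic question about markets with negative externalities.

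The known results assume that every additional admirer is worth as much as the first. It is at least as natural to expect diminishing returns: an audience of a thousand is better than an audience of ten, but hardly a hundred times better. For positive externalities, concave influence has long been a standard model \cite{hms}. We show that for negative externalities the shape of this curve determines how well revenue can be approximated.

\paragraph{Pricing with nonlinear negative externalities.}
We work in the model of Cao, Chen, Hu and Wang \cite{cchw,cchw2}. A monopolist with complete information posts one price per round, and all consumers whose current values reach that price buy simultaneously. The external part of a consumer's value is $g(x)$, where $x$ is the weighted number of her neighbors without the product. Cao et al.\ treat $g(x)=x$. They prove NP-hardness, give a greedy 2-approximation, and ask for closer bounds on the approximability. For arbitrary $g$, their argument for single pricing still gives the ratio $1+\ln n$. Already for $g(x)=\sqrt x$, however, the better of single pricing and greedy pricing can lose a factor $\Omega(\log n/\log\log n)$ (Example~\ref{ex}).

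\paragraph{Contributions.}
We consider \emph{admissible} functions $g$. These are the increasing bijections of $[0,\infty)$ that satisfy $g(2x)=O(g(x))$ and can be compared with rationals in polynomial time. The growth condition holds for all concave functions and all powers. Our sharpest result concerns powers.
\begin{itemize}
\item Let $g(x)=x^a$ with a fixed rational $a\in(0,1)$, and let $\beta=1/(1-a)$. We achieve the ratio $\log_\beta\log n+O(\log\log\log n)$ in polynomial time. Achieving $\log_\beta\log n-O(\log\log\log n)$ is NP-hard, even for unweighted networks with zero intrinsic values (Theorem~\ref{power}).
\end{itemize}
So lowering the exponent from $1$ to $0.99$ rules out every constant ratio, unless P\,=\,NP. Yet the logarithmic guarantee of single pricing can be improved exponentially. Both facts are explained by one parameter, the ladder number $\kappa_g(n)$ of Definition~\ref{ladder}.
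\begin{itemize}
\item For every admissible $g$, one algorithm achieves the ratio $O(\kappa_g(n))$ (Theorem~\ref{upper}). Unless P\,=\,NP, there is a constant-factor approximation if and only if $\kappa_g$ is bounded. If long ladders for $g$ can be constructed in polynomial time, the ratio is optimal up to a constant factor (Theorem~\ref{lower}). The best ratio is constant for convex admissible $g$, and there are concave $g$ for which it is $\Theta(\log^*n)$ and $\Theta(\log n)$ (Theorem~\ref{examples}).
\item On unweighted networks the algorithm has ratio $O(\sqrt{\log n})$ for every admissible $g$. For some concave $g$, a ratio of this order is NP-hard to achieve (Theorem~\ref{unweighted}).
\end{itemize}
The reduction also shows that the 2-approximation for the linear model relies on production being free.
\begin{itemize}
\item With $g(x)=x$, rational link weights and a positive unit cost, it is NP-hard to approximate the maximum profit within $(1-\epsilon)\ln n$. The best single price achieves $1+\ln n$ (Theorem~\ref{cost}).
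\end{itemize}

\paragraph{Related work.}
In economics, demand that falls with the consumption of others is known as the snob effect \cite{leib}. The algorithmic study of network pricing has mostly concerned positive externalities. Hartline et al.\ \cite{hms} considered values that are concave functions of the weighted number of neighbors who own the product. Our model is a negative counterpart of that form, with a common function for all consumers. Fixed prices were studied by Mirrokni et al.\ \cite{mrs}, and sequences of public prices by Akhlaghpour et al.\ \cite{akh}.

For negative externalities, Bhattacharya et al.\ \cite{bkmx} proved that the revenues of the best and worst equilibria among strategic buyers are hard to approximate. Equilibrium models have also been studied for public and social goods \cite{fklp,eef} and for nonlinear utilities \cite{bm}. In our problem there is no equilibrium to select, since the prices determine every purchase.

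The closest work is \cite{cchw,cchw2}, and we know of no published treatment of its model with nonlinear $g$. From its NP-hardness proof we borrow the idea of encoding a truth value by posting either one or two prices in a small window. There, a satisfying assignment earns a small additive bonus. Here it decides whether the most influential consumers can be kept from buying early. Geometric price grids and the coloring of interval graphs, which our algorithm and its analysis use, are standard tools. Feige \cite{feige} surveys tight approximation thresholds. A well-known one between constant and logarithmic is $\Theta(\log^*n)$ for asymmetric $k$-center \cite{kcenter}.

\medskip
Section~\ref{s:model} defines the model and the ladder number. Section~\ref{s:general} treats general externality functions, with hardness in Section~\ref{s:hard}, the algorithm in Section~\ref{s:alg} and examples in Section~\ref{s:ex}. Section~\ref{s:special} gives the sharper results for powers, unweighted networks and production costs. Section~\ref{s:end} lists remaining questions.

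\section{The model}\label{s:model}

Let $G=(V,E)$ be an undirected network on $n$ consumers. Each link $ij$ has a positive rational weight $w_{ij}=w_{ji}$, and $w_{ij}=0$ for all other pairs. Write $w_i(Q)=\sum_{j\in Q}w_{ij}$. Consumer $i$ has a rational intrinsic value $\nu(i)\ge0$. When $Q$ is the set of consumers without the product, her value is
\[
v_i(Q)=\nu(i)+g(w_i(Q)).
\]
Initially $Q=V$. The seller chooses a sequence $\mathbf p=(p_1,\dots,p_\tau)$ of nonnegative prices. In round $t$, all $i\in Q$ with $v_i(Q)\ge p_t$ pay $p_t$ and leave $Q$ together. The total payment is $\rv(\mathbf p)$, and its maximum over all sequences is $\opt$.

The function $g$ is fixed and \emph{admissible}, meaning that
\begin{itemize}
\item $g$ is an increasing bijection of $[0,\infty)$, so it is continuous and $g(0)=0$;
\item there is a constant $C\ge2$ with $g(2x)\le Cg(x)$ for all $x$;
\item for rationals $x$ and $r$, one can decide in polynomial time whether $g(x)\ge r$.
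\end{itemize}
For concave $g$ we can take $C=2$. By the second condition, $|\log g(x)|=O(1+|\log x|)$, so $g(x)$ can be located between consecutive powers of two in polynomial time. We write $\varphi=g^{-1}$. Logarithms are binary unless indicated otherwise, and hidden constants may depend on $g$.

\begin{example}\label{ex}
Let $g(x)=\sqrt x$, $\nu=0$ and $k\ge2$. For each level $l\in[k]$, take $k^l$ stars, each with $k^2-1$ leaves and links of weight $k^{-2l}$. A leaf of level $l$ has value $k^{-l}$, and its center has value strictly between $k^{-l}$ and $k^{1-l}$. The prices $k^{-1},\dots,k^{-k}$ sell one level at a time and earn $k^3$. A single price earns $O(k^2)$. The greedy algorithm of \cite{cchw} always posts the highest current value, so only centers pay anything, and it earns less than $k^2$. Here $k=\Theta(\log n/\log\log n)$.
\end{example}

In this example a center is worth much less than the leaves that depend on it. The following definition measures on how many price levels this can happen, even when the centers are sold at the top price.

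\begin{definition}\label{ladder}
A \emph{ladder} is a sequence $x_0>x_1>\dots>x_k>0$ such that, for all $l\in[k]$,
\begin{equation}\label{e:ladder}
g(x_l)\le\frac{g(x_{l-1})}2\qquad\text{and}\qquad \frac{x_{l-1}}{x_l}\,g(x_l)\ge g(x_0).
\end{equation}
It has $k+1$ \emph{rungs} and \emph{span} $g(x_0)/g(x_k)$. The \emph{ladder number} $\kappa_g(n)$ is the largest number of rungs of a ladder with span at most $n$.

We call $g$ \emph{constructible} if a ladder of rationals with $\Omega(\kappa_g(M))$ rungs and span $M^{O(1)}$ can be computed in time polynomial in $M$.
\end{definition}

A center of weighted degree $x_{l-1}$ can have about $x_{l-1}/x_l$ leaves of value $g(x_l)$. The second inequality in \eqref{e:ladder} says that these leaves are together worth at least the top value $g(x_0)$.

\begin{observation}\label{sub}
Every subsequence of a ladder is a ladder. Moreover, $1\le\kappa_g(n)\le1+\log n$ and $\kappa_g(nn')\le\kappa_g(n)+\kappa_g(n')$. For the last inequality, cut a ladder after the last rung with $g(x_0)/g(x_l)\le n$.
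\end{observation}

\section{General externality functions}\label{s:general}

\subsection{NP-hardness}\label{s:hard}

In this subsection all intrinsic values are zero. It is convenient to give each consumer $i$ a rational \emph{pad} $\pi(i)\ge0$. Her current \emph{degree} is $\pi(i)+w_i(Q)$, and her value is $g$ applied to her degree. Posting the \emph{threshold} $\theta$ means posting the price $g(\theta)$, which sells to the remaining consumers of degree at least $\theta$.

\begin{observation}\label{pads}
Pads can be removed in two ways.
\begin{enumerate}
\item[(a)] Take $K=2$ copies of the network, and join the two copies of each $i$ by a link of weight $\pi(i)$.
\item[(b)] Suppose that weights and pads are integers and the largest initial degree is $\Delta$. Replace each consumer by $K=2\Delta$ copies. Replace a link of weight $w$ by a $w$-regular bipartite graph between the copies of its ends. Place a $\pi(i)$-regular graph on the copies of $i$; one exists because $K$ is even and $\pi(i)<K$. The result is unweighted.
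\end{enumerate}
By induction on the rounds, all copies of $i$ buy exactly when $i$ would. So both the number of consumers and the revenue of every pricing sequence are multiplied by $K$. Here and below, links of weight zero are omitted.
\end{observation}

We reduce from 3SAT. Fix a formula $F$ with $N$ variables and $m$ clauses, and put $M=3N+m+1$. By repeating clauses we may assume that $M$ is large. The first lemma locks a given network so that only a satisfying assignment opens it.

\begin{lemma}\label{lock}
Let $G_0$ be a padded network whose initial degrees are positive and at most a rational $X$. Let $H$ be a nonempty set of its consumers, called \emph{hubs}, and let $\eta\in(0,1]$ be rational. In polynomial time one can extend $G_0$ by $M+|H|$ new consumers so that all initial degrees are at most $(1+\eta)X$ and the following hold.
\begin{enumerate}
\item[(i)] If $F$ is satisfiable, some sequence of thresholds above $X$ sells to no consumer of $G_0$ and to every new consumer linked to $G_0$.
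\item[(ii)] If $F$ is unsatisfiable, then under every pricing sequence, all hubs buy in the first round in which any consumer of $G_0$ buys.
\end{enumerate}
The extension has integer weights and pads if $G_0$ does, $X$ is an integer, $\eta=1$, and every hub has degree at least $10M|H|$ in $G_0$.
\end{lemma}

\begin{proof}
Let $d(h)$ be the initial degree of hub $h$ in $G_0$. Scaling all weights, pads and thresholds by one factor changes no purchase. So we may assume that $X$ and the data of $G_0$ are integers, that $d(h)\ge10M|H|$ for all hubs, and that $\eta X\ge2M$, and scale back at the end. Under the hypotheses of the last sentence of the lemma, no scaling is needed.

For each variable $j\in[N]$, add a trigger $t_j$ and two literal nodes $u_j,\bar u_j$. Add a node for each clause, one \emph{marker}, and a \emph{guard} for each hub. The new links are as follows.
\begin{itemize}
\item The links $t_ju_j$ and $u_j\bar u_j$ have weight $3N$.
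\item Each clause node is joined to its literal nodes with weight $1$.
\item Each guard is joined to all literal nodes and all clause nodes with weight $1$.
\item Each hub $h$ is joined to the marker with weight $N+1$ and to its own guard with weight $X-d(h)$.
\end{itemize}
Every hub now has degree $Z=X+N+1$. Choose the pads of the new consumers to give them these initial degrees:
\[
\begin{array}{c|c|c|c|c}
t_j&u_j&\bar u_j&\text{clause nodes, marker}&\text{guards}\\\hline
Z+3j+1&Z+3j&Z+3j-1&Z+1&Z
\end{array}
\]
The pads are nonnegative, because the links of a guard weigh $2N+m+X-d(h)\le X$ in total, and those of any other new consumer weigh at most $10M|H|\le X$. The largest degree is $X+4N+2\le(1+\eta)X$.

(i) Take a satisfying assignment and process $j=N,\dots,1$. If variable $j$ is true, post $Z+3j$, which sells exactly to $t_j$ and $u_j$. If it is false, post $Z+3j+1$ and then $Z+3j-1$, which sell exactly to $t_j$ and then to $\bar u_j$. In both cases the other literal node falls to degree at most $Z$ without buying.

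Now exactly $N$ literal nodes have bought. The guards have degree $Z-N$, and each clause node has degree at most $Z$. Post $Z+1$. Only the marker buys, and the hubs fall to degree $X$. Finally post $Z-N=X+1$. All guards buy, and no consumer of $G_0$ does.

(ii) Consider any moment between rounds at which no guard and no consumer of $G_0$ has bought. All hubs have the same degree, which is $Z$ before the marker buys and $X$ afterwards. This is at least the degree of every other consumer of $G_0$. It suffices to show that it is also at least the degree of every guard, for then the first round that sells to a guard or to a consumer of $G_0$ sells to all hubs.

This is clear if the marker has not bought. Otherwise, consider the first round whose threshold was at most $Z+1$. No clause node had bought before it. If neither $u_j$ nor $\bar u_j$ had bought before it, then $\bar u_j$ still had its initial degree and bought in that round. The same holds for a clause node none of whose literal nodes had bought. Thus, by now, each variable has a literal node that has bought, and each clause node either has bought or has a literal node that has bought.

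If only $N$ literal and clause nodes had bought in total, they would consist of one literal per variable and would satisfy $F$. Hence at least $N+1$ have bought, and the guards have degree at most $Z-N-1=X$.
\end{proof}

We apply the lock to a collection of stars.

\begin{lemma}\label{stars}
Let $x_0>\dots>x_k>0$ be rationals, $k\ge1$, and let $f_1,\dots,f_k$ be positive integers with $f_lx_l<x_{l-1}$. There is a padded network with $M(1+2k+\sum_lf_l)$ consumers and degrees at most $2x_0$ such that
\begin{align}
\opt&\ge M\sum_{l=1}^kf_l\,g(x_l)&&\text{if $F$ is satisfiable,}\label{e:yes}\\
\opt&\le M\Big(3k\,g(2x_0)+\max_{l\in[k]}\,g(x_l)(f_1+\dots+f_l)\Big)&&\text{otherwise.}\label{e:no}
\end{align}
It can be built in time polynomial in its number of consumers and the encoding length of the $x_l$. Its weights and pads are integers if the $x_l$ are integers and $x_k\ge10kM^2$.
\end{lemma}

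\begin{proof}
For each level $l\in[k]$, let $G_0$ contain $M$ stars with $f_l$ leaves each and links of weight $x_l$. Apply Lemma~\ref{lock} with the $kM$ centers as hubs, $X=x_0$ and $\eta=1$.

If $F$ is satisfiable, post the thresholds from (i) and then $x_1,\dots,x_k$. After the former, all degrees in level $l$ are below $x_{l-1}$. So level $l$ stays intact until $x_l$ is posted, and then its leaves buy. This gives \eqref{e:yes}.

Suppose that $F$ is unsatisfiable. The consumers other than the star leaves number at most $3kM$, and each pays at most $g(2x_0)$. By (ii), no leaf buys before the round in which all hubs buy. After that round the leaves have value zero. So the leaves pay in one round only, which gives \eqref{e:no}.
\end{proof}

\begin{theorem}\label{lower}
Let $g$ be admissible with $\kappa_g$ unbounded. It is NP-hard to approximate $\opt$ within any constant factor, even when all intrinsic values are zero. If $g$ is also constructible, it is NP-hard to approximate $\opt$ within $c\,\kappa_g(n)$ for some constant $c>0$.
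\end{theorem}

\begin{proof}
Take a ladder $x_0,\dots,x_{2k}$ of rationals with $k\ge1$ and span $U$. Let $R$ be the power of two with $g(x_0)/2<R\le g(x_0)$. For $k<l\le2k$, let $f_l$ be the largest integer with $f_lg(x_l)<R$. Since $g(x_l)\le g(x_0)/4<R/2$, we have
\[
1\le f_l\le U,\qquad f_lg(x_l)\ge R/2,\qquad f_lx_l<\frac{g(x_0)x_l}{g(x_l)}\le x_{l-1}.
\]
Apply Lemma~\ref{stars} to the lower half $x_k,\dots,x_{2k}$. If $F$ is satisfiable, then $\opt\ge kMR/2$. For the other case, note that
\[
3k\,g(2x_k)\le3kC2^{-k}\cdot2R\le3CR,\qquad
g(x_l)\sum_{j=k+1}^lf_j\le R\sum_{j=k+1}^l2^{j-l}\le2R.
\]
So $\opt\le(3C+2)MR$ if $F$ is unsatisfiable. The gap between the two cases is
\begin{equation}\label{e:gap}
k/(6C+4),
\end{equation}
and Observation~\ref{pads}(a) gives an instance without pads on $n=O(kMU)$ consumers.

If $\kappa_g$ is unbounded, there are arbitrarily long ladders of rationals. Indeed, keeping every second rung of a ladder makes both inequalities in \eqref{e:ladder} strict, and by continuity the rungs can then be moved to nearby rationals. A fixed long ladder proves the first statement.

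If $g$ is constructible, we can take $k=\Omega(\kappa_g(M))$ and $U=M^{O(1)}$. Then $n=M^{O(1)}$, and $\kappa_g(n)=O(\kappa_g(M))$ by Observation~\ref{sub}.
\end{proof}

\subsection{$O(\kappa_g(n))$-approximation}\label{s:alg}

Lemma~\ref{lock} shows that an efficient algorithm cannot expect to reproduce the sets of owners reached by an optimal sequence. We therefore look for price cuts that earn well from \emph{every} set of owners, up to a loss proportional to its size. If the cut is deep enough, the payments of those owners cover the loss.

Assume that some consumer has positive initial value. Let $P$ be the power of two with $P/2\le\max_iv_i(V)<P$, so that $\opt\ge P/2$. For a rational parameter $\delta\in(0,1/2]$, define the grid
\[
\Gamma=\{P(1-\delta)^j:j=0,1,\dots\}\cap\big[\delta P/(16Cn),\,P\big].
\]
If a pricing sequence $\sigma$ ends with price $b$ and leaves $S$ as the set of owners, its \emph{score} is
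\[
\Psi(\sigma)=(1+\delta)\,\rv(\sigma)-\delta b|S|.
\]

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Algorithm $A(\delta)$.}
\begin{enumerate}
\item For each $b\in\Gamma$ in decreasing order, let $\sigma_b$ be a sequence of highest score among the single price $(b)$ and the sequences $(\sigma_{b'},b)$ with $b'\in\Gamma$ and $b'\ge2b$.
\item Output a sequence $\sigma_b$ of highest revenue.
\end{enumerate}
\end{minipage}}
\end{center}

The algorithm stores the owners and the revenue of each $\sigma_b$, and simulates $O(|\Gamma|^2)$ rounds in total, where $|\Gamma|=O(\delta^{-1}\log(n/\delta))$. For our choices of $\delta$, this is a polylogarithmic number of passes over the network. Let $\alg$ be the revenue of its output.

\begin{definition}
A \emph{certificate} consists of an interval $[b,z)$, with $b\in\Gamma$ and $z\ge2b$, and a \emph{reward} $\gamma\ge0$, such that for every $S\subseteq V$,
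\begin{equation}\label{e:cert}
b\cdot\big|\{i\notin S:v_i(V\setminus S)\ge b\}\big|\ \ge\ \gamma-\frac{\delta z}2|S|.
\end{equation}
The \emph{overlap} of a finite family of certificates is the largest number of its intervals with a common point.
\end{definition}

\begin{lemma}\label{dp}
A family of certificates with overlap $\omega$ has total reward at most $(1+\delta)\,\omega\cdot\alg$.
\end{lemma}

\begin{proof}
Coloring greedily in order of left endpoints splits the family into $\omega$ families of disjoint intervals. So we may assume that the intervals are disjoint. Go through them from right to left. We show that, on reaching $[b,z)$, the score $\Psi(\sigma_b)$ is at least the total reward so far, including that of $[b,z)$.

For the first interval, \eqref{e:cert} with $S=\emptyset$ gives $\Psi(\sigma_b)\ge\Psi((b))=\rv((b))\ge\gamma$. Now let $[b,z)$, with reward $\gamma$, follow $[b',z')$. Then $b'\ge z\ge2b$. Let $S$ be the set of owners after $\sigma_{b'}$, and let $B$ be the set of consumers who then buy at price $b$. We have
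\begin{align*}
\Psi(\sigma_b)&\ge(1+\delta)\big(\rv(\sigma_{b'})+b|B|\big)-\delta b(|S|+|B|)\\
&\ge(1+\delta)\,\rv(\sigma_{b'})+\gamma-\delta(z/2+b)|S|\ \ge\ \Psi(\sigma_{b'})+\gamma.
\end{align*}
Finally, $\Psi(\sigma_b)\le(1+\delta)\alg$ for every $b$.
\end{proof}

We obtain certificates from an optimal sequence $(p_1,\dots,p_\tau)$ in which every round sells to someone. Put $p_0=P$, and let $Q_t$ be the set of consumers without the product just before round $t$. Values never increase, so every $j\in Q_t$ satisfies $v_j(Q_t)<p_{t-1}$. Hence the prices strictly decrease, and
\begin{equation}\label{e:deg}
w_j(Q_t)\le\varphi(p_{t-1})\qquad\text{for all }j\in Q_t.
\end{equation}
Discard the rounds with price below $\delta P/(2n)$. The remaining rounds earn at least $(1-\delta)\opt$.

A \emph{block} is a set of consecutive remaining rounds $s,\dots,t$. For a block, we write $B$ for its set of buyers, $p=p_t$ for its last price, and $p'=p_{s-1}$ for the price preceding it. Note that $B\subseteq Q_s$ and $v_i(Q_s)\ge p$ for all $i\in B$.

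\begin{lemma}\label{robust}
Consider a block starting in round $s$. Let $b\in\Gamma$ and $0<y\le D$ be such that
\begin{enumerate}
\item[(i)] $w_j(Q_s)\le D$ for all $j\in Q_s$;
\item[(ii)] $v_i(Q)\ge b$ for all $i\in B$ and $Q\subseteq V$ with $w_i(Q)>w_i(Q_s)-y$.
\end{enumerate}
Then the interval $[b,\,4bD/(\delta y))$ with reward $b|B|$ is a certificate.
\end{lemma}

\begin{proof}
Fix $S\subseteq V$. If $i\in B\setminus S$ has $v_i(V\setminus S)<b$, then $w_i(S\cap Q_s)\ge y$ by (ii). Since the weights are symmetric,
\[
\sum_{i\in B}w_i(S\cap Q_s)=\sum_{j\in S\cap Q_s}w_j(B)\le D|S|.
\]
So there are at most $D|S|/y$ such consumers. At least $|B|-|S|-D|S|/y\ge|B|-2D|S|/y$ consumers therefore buy at price $b$. This is \eqref{e:cert}.
\end{proof}

\begin{theorem}\label{upper}
For every admissible $g$, Algorithm $A(1/2)$ is a polynomial-time $O(\kappa_g(n))$-approximation, for arbitrary weights and intrinsic values.
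\end{theorem}

\begin{proof}
For each power of two $q$, let the rounds with prices in $(q,2q]$ form a block, if there are any. Then $P/(8n)\le q<P$. Put
\[
x=\varphi(q/2),\qquad y=x/2,\qquad D=\varphi(p'),
\]
and let $b$ be the largest power of two not exceeding $q/(2C)$. Since $b>q/(4C)\ge P/(32Cn)$, we have $b\in\Gamma$.

Condition (i) of Lemma~\ref{robust} is \eqref{e:deg}. For (ii), each $i\in B$ has $\nu(i)\ge q/2$ or $w_i(Q_s)\ge x$. In the first case her value is always at least $b$. In the second case, after losing weight less than $y$, her value is at least $g(x/2)\ge q/(2C)\ge b$. We obtain a certificate with interval $[b,\,16b\,\varphi(p')/x)$. Its reward is at least $1/(8C)$ times the revenue of the block. If $\omega$ is the overlap of these certificates, Lemma~\ref{dp} gives
\begin{equation}\label{e:ratio}
\opt\le24C\omega\cdot\alg.
\end{equation}

Take $\omega$ blocks whose intervals share a point, and index their parameters so that $q_1>\dots>q_\omega$. The right end of each interval exceeds $b_1$, and $b_1/b_l=q_1/q_l$. For $l\ge4$ we also have $p'_l\le2q_{l-1}\le q_{l-3}/2$. Therefore
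\begin{equation}\label{e:key}
\frac{x_{l-3}}{x_l}\ \ge\ \frac{\varphi(p_l')}{x_l}\ >\ \frac{q_1}{16q_l}\qquad(4\le l\le\omega).
\end{equation}
Suppose that $\omega\ge5$. Since $g(x_l)=q_l/2$ and $q_1/16\ge q_5$, inequality \eqref{e:key} gives $(x_{l-3}/x_l)\,g(x_l)>g(x_5)$. Thus $x_5,x_8,x_{11},\dots$ is a ladder, and its span is at most $8n$. It follows that $\omega\le3\kappa_g(8n)+4=O(\kappa_g(n))$.
\end{proof}

\subsection{Thresholds for particular functions}\label{s:ex}

Let $\Lambda(x)$ be the piecewise linear interpolation of $\log(1+x)$ at the points $x=2^j-1$, $j\ge0$. We interpolate only to make exact comparisons easy.

\begin{theorem}\label{examples}
Unless P\,=\,NP, the best polynomial-time approximation ratio on weighted networks is
\begin{enumerate}
\item[(i)] $\Theta(1)$ for every convex admissible $g$;
\item[(ii)] $\Theta(\log^*n)$ for $g(x)=x\,\Lambda(1+1/x)$, with $g(0)=0$;
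\item[(iii)] $\Theta(\log n)$ for $g(x)=\Lambda(x)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The functions in (ii) and (iii) are concave, the first being the perspective of a concave function. They are continuous, unbounded and zero at $0$, so they are admissible. By Theorems~\ref{lower} and~\ref{upper}, it suffices to bound $\kappa_g$ and to exhibit ladders.

(i) Here $g(x)/x$ is nondecreasing. A third rung would give $(x_1/x_2)g(x_2)\le g(x_1)<g(x_0)$, so $\kappa_g\le2$.

(ii) Let $h(y)=\Lambda(1+y)$. Then $h\ge1$ and $\log(2+y)-1\le h(y)\le\log(2+y)$. Given a ladder, put $y_l=1/x_l$ and $r_l=x_0/x_l$. Concavity gives $r_l\ge2^l$. By \eqref{e:ladder},
\[
r_{l-1}\le h(y_l)/h(y_0)\le2+\log r_l.
\]
So $r_l\ge2^{r_{l-1}-2}$, and the span is at least $r_k/(2+\log r_k)$. Hence $\kappa_g(n)=O(\log^*n)$.

Conversely, let $y_0=1$, $y_l=4^{y_{l-1}}$ and $x_l=1/y_l$. Writing $y=y_{l-1}$, we have
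\[
\frac{x_{l-1}}{x_l}g(x_l)=\frac{h(4^y)}y\ge2>\frac32=g(x_0),\qquad
g(x_l)\le\frac{2y+1}{4^y}\le\frac3{4y}\le\frac{g(x_{l-1})}2.
\]
The terms with $y_l\le M$ form a ladder with span at most $M$ and $\Omega(\log^*M)$ rungs.

(iii) The upper bound is in Observation~\ref{sub}. Let $k=\lfloor\log M\rfloor$ and $x_l=2^{2^{2k-l}}-1$ for $0\le l\le k$. Then $g(x_l)=2^{2k-l}$ and $x_{l-1}/x_l>2^{2^{2k-l}}\ge2^l$. This is a ladder with span at most $M$, and its rungs have at most $M^2$ bits.
\end{proof}

\section{Sharper bounds in special settings}\label{s:special}

\subsection{$(\log_\beta\log n)$-approximation for power externalities}

For powers, the two arguments of Section~\ref{s:general} can be made to agree in the leading constant.

\begin{theorem}\label{power}
Let $g(x)=x^a$ for a fixed rational $a\in(0,1)$, and let $\beta=1/(1-a)$.
\begin{enumerate}
\item[(i)] It is NP-hard to approximate $\opt$ within $\log_\beta\log n-O(\log\log\log n)$, even for unweighted networks with zero intrinsic values.
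\item[(ii)] For $n\ge16$ and $\delta=1/\lceil\log\log n\rceil$, Algorithm $A(\delta)$ has ratio $\log_\beta\log n+O(\log\log\log n)$, for arbitrary weights and intrinsic values.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $L=\lceil\log_\beta\log M\rceil\ge2$ and $\lambda=\lceil(2/a)\log L\rceil$. Put $e_0=0$. Let $e_l$ be the least multiple of the denominator of $a$ that satisfies
\[
(1-a)e_l\ge e_{l-1}+\lambda+1.
\]
Then $e_l\le\beta e_{l-1}+O(\lambda)$, and so $\beta^l\le e_l=O(\lambda\beta^l)$ for $l\ge1$. Let $k$ be the largest index with $e_k\le\log M$. It satisfies $L-O(\log\lambda)\le k\le L$. Define the integers
\[
x_l=10kM^2\,2^{e_k-e_l}\quad(0\le l\le k),\qquad f_l=2^{\lambda+ae_l}\quad(1\le l\le k).
\]
We have $f_lx_l/x_{l-1}=2^{\lambda+e_{l-1}-(1-a)e_l}\le1/2$, so Lemma~\ref{stars} applies.

Each product $f_lg(x_l)$ equals $R=2^\lambda x_0^a$. Thus $\opt\ge kMR$ if $F$ is satisfiable. For the other case, $3k\,g(2x_0)\le6kR/2^\lambda\le6R/L$. Also $f_{l-1}/f_l\le2^{-a\lambda}\le L^{-2}$, so $f_1+\dots+f_l\le(1+1/L)f_l$. Thus $\opt\le(1+7/L)MR$ if $F$ is unsatisfiable. The gap is at least $k-7$.

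All weights and pads are integers, and $x_0$ and the $f_l$ are $M^{O(1)}$. Observation~\ref{pads}(b) gives an unweighted network with the same gap and $M\le n\le M^{O(1)}$. So $L=\log_\beta\log n\pm O(1)$, which proves (i).

\medskip
(ii) For any block, let $b$ be the largest grid point not exceeding $(1-\delta)p$. It exists, and $b\ge(1-\delta)^2p\ge p/4$. Put $y=(\delta p)^{1/a}$ and $D=(p')^{1/a}$. Since $g$ is subadditive, losing weight less than $y$ lowers a value by at most $\delta p$. So Lemma~\ref{robust} gives a certificate with reward at least $(1-\delta)^2p|B|$, whose interval lies in
\begin{equation}\label{e:int}
\big[\,p/4,\ 2^\mu p\,(p'/p)^{1/a}\big),\qquad\text{where }\mu=\lceil2+(1+1/a)\log(1/\delta)\rceil=O(\log\log\log n).
\end{equation}
Call round $t$ \emph{long} if $p_{t-1}>2p_t$, and \emph{short} otherwise. We form one family of certificates for each kind.

\emph{Short rounds.} Let $q$ be a power of two. Among the rounds with prices in $(q,2q]$, only the first can be long. So the short ones, if any, form a block, and it has $p'\le4q$. Its reward is at least $1/8$ of its revenue, and its interval lies in $[q/4,\,2^{\mu+1+2/a}q]$. These certificates have overlap $O(\mu)$. By Lemma~\ref{dp}, the short rounds earn $O(\mu)\cdot\alg$ in total.

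\emph{Long rounds.} Let each long round be a block by itself. Its reward is at least $(1-\delta)^2$ times its revenue. Let $\omega$ be the overlap of these certificates, attained at a point $\xi$ by rounds with prices $r_1>\dots>r_\omega$. Define
\[
\rho_l=\log(\xi/r_l)-\mu.
\]
Since $\xi\ge r_1/4$ and $r_l<r_{l-1}/2$, we have $\rho_l\ge l-3-\mu$. For $l\ge2$, the price preceding $r_l$ in the optimal sequence is at most $r_{l-1}$. So \eqref{e:int} gives $\xi<2^\mu r_l(r_{l-1}/r_l)^{1/a}$. Taking logarithms, $\rho_l<(\rho_l-\rho_{l-1})/a$, that is,
\[
\rho_l>\beta\rho_{l-1}.
\]
Let $j=\mu+4$ and suppose that $\omega>j$. Then $\rho_j\ge1$, and hence
\[
\beta^{\omega-j}-1\ \le\ \rho_\omega-\rho_j\ =\ \log(r_j/r_\omega)\ \le\ \log(2n/\delta).
\]
Therefore $\omega\le\log_\beta\log n+O(\mu)$.

Applying Lemma~\ref{dp} to the long rounds and adding the short rounds, we get
\[
(1-\delta)\,\opt\le\Big(\frac{1+\delta}{(1-\delta)^2}\log_\beta\log n+O(\mu)\Big)\alg.
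\]
Since $\delta\log_\beta\log n=O(1)$, this proves (ii).
\end{proof}

\subsection{Upper and lower bounds for unweighted networks}

The logarithmic hardness in Theorem~\ref{examples}(iii) uses very large weights. Without weights, the guarantee of single pricing can be improved for every admissible function.

\begin{theorem}\label{unweighted}
For every admissible $g$, Algorithm $A(1/2)$ has ratio $O(\sqrt{\log n})$ on unweighted networks with arbitrary intrinsic values. For some concave admissible $g$ and some $c>0$, it is NP-hard to achieve the ratio $c\sqrt{\log n}$ on unweighted networks with zero intrinsic values.
\end{theorem}

\begin{proof}
Repeat the proof of Theorem~\ref{upper} with $\varphi$ replaced by the nondecreasing function $\bar\varphi(r)=\min\{n,\max\{1,\varphi(r)\}\}$. Condition (i) of Lemma~\ref{robust} still holds, because degrees are below $n$. Condition (ii) holds as well. Either $y$ has not increased, or $y=1/2$, in which case losing weight less than $y$ means losing none.

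So \eqref{e:ratio} and \eqref{e:key} remain valid, now with all $x_l\in[1,n]$. By \eqref{e:key}, $x_{l-3}/x_l>2^{l-5}$. If $\omega\ge5+3k$, multiplying over $l=8,11,\dots,5+3k$ gives $n\ge2^{3k(k+1)/2}$. Hence $\omega=O(\sqrt{\log n})$.

For the lower bound, let $g$ interpolate linearly between $g(0)=0$ and $g(2^{j^2})=2^j$, $j\ge0$. Its slopes are nonincreasing, so it is concave and admissible. Let $k=\lceil2\sqrt{\log M}\rceil$ and $x_l=2^{(3k-l)^2}$ for $0\le l\le2k$. This is a ladder, since $g(x_l)=2^{3k-l}$ and $x_{l-1}/x_l\ge2^{2k+1}\ge2^l$. Use it in the proof of Theorem~\ref{lower}. We have $x_{2k}\ge M^4\ge10kM^2$ and $x_0=M^{O(1)}$. So Observation~\ref{pads}(b) gives an unweighted network with $n=M^{O(1)}$, and the gap \eqref{e:gap} is $\Omega(\sqrt{\log n})$.
\end{proof}

\subsection{Single pricing under production costs}

We return to $g(x)=x$ and suppose that each unit sold costs the seller a positive amount, which we normalize to $1$. A sale at price $p$ then yields profit $p-1$.

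\begin{theorem}\label{cost}
With linear externalities, rational weights and unit production cost, the best single price approximates the maximum profit within $1+\ln n$. For every fixed $\epsilon>0$, it is NP-hard to approximate the maximum profit within $(1-\epsilon)\ln n$, even when all intrinsic values are zero.
\end{theorem}

\begin{proof}
The upper bound is the standard harmonic argument, as in \cite{cchw}. Order the consumers by decreasing initial value. If the best single price has profit $\Pi$, then $v_i(V)-1\le\Pi/i$ for all $i$. So no sequence has profit above $(1+\ln n)\Pi$.

For the lower bound, fix an integer $r\ge3$ and put $f=M^r$ and $\eta=1/(2f)$. Let $G_0$ be a star with $f$ leaves, where leaf $i$ has pad $1$ and a link of weight $\eta\min\{1,M^2/i\}$. The center has pad $0$ and degree at most $1/2$. Apply Lemma~\ref{lock} with the center as the only hub and $X=1+\eta$. All degrees are then at most $1+3\eta$.

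If $F$ is satisfiable, post the thresholds from Lemma~\ref{lock}(i), which exceed the cost, and then the values of the leaves in decreasing order. The center never buys, so the profit is at least
\[
\eta\sum_{i=1}^f\min\{1,M^2/i\}\ \ge\ \eta M^2\ln(f/M^2).
\]
If $F$ is unsatisfiable, the leaves yield positive profit in one round only, and that profit is at most $\eta M^2$. The other $M+2$ consumers yield at most $3\eta$ each. After Observation~\ref{pads}(a) we have $n=2(f+M+2)$, and the gap is at least $(1-2/r-o(1))\ln n$. Take $r>2/\epsilon$.
\end{proof}

\section{Conclusion}\label{s:end}

For admissible externality functions, the ladder number decides whether iterative pricing has a constant-factor approximation, assuming P\,$\ne$\,NP. For constructible functions it gives the order of the best ratio, and for concave powers we have also found the leading constant. The same dynamic program attains all of these bounds. Our results do not determine the best constant when $\kappa_g$ is bounded, and in particular they do not improve the factor $2$ for linear externalities. The leading constant for other concave functions, and a classification without the assumption $g(2x)=O(g(x))$, are also left to future work.

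\end{document}
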